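# Square-Root Width Suffices: The Cardinal Width of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Past some width, a network's test error stops improving. Sunada, Yamasaki and Maki call this point the *cardinal width* and propose to read it off the smallest eigenvalue of the Neural Tangent Kernel (NTK) at initialization. We determine it for ReLU networks with two or more hidden layers, on data of any fixed intrinsic dimension $D\ge3$. For a Gaussian random target with $N$ modes, lazy training from standard initialization succeeds at width $C\sqrt N$. No choice of weights succeeds below width $c\sqrt{N/\log N}$, and with one hidden layer none succeeds below $cN/\log N$. Depth therefore saves a square root even in the kernel regime, and feature learning saves at most a further logarithmic factor. For a range of Hölder classes, lazy training attains the minimax rate at the smallest width possible for any training method, both up to logarithms. With $n$ samples this width is below $\sqrt n$, whereas the smallest NTK eigenvalue does not saturate before width $n^{2/3-o(1)}$.

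## 1 Introduction

The width of a network must be chosen before it is trained. Sunada et al. ask whether the initialization already reveals the width at which the test loss levels off. Their experiments suggest that it does, even when features are learned. Their theory bounds the test error from above through the smallest NTK eigenvalue $\mu_{\min}$, but it does not locate the plateau.

Their fully connected experiments use low-dimensional data, and in fixed dimension the known answers are far apart. Suppose that the target has $N$ relevant Fourier modes. Hand-built deep networks represent it at width about $\sqrt N$. Guarantees for randomly initialized tangent models ask for width at least $N$. The infinite-width theory gives no hint that depth closes this gap, because deep and shallow ReLU kernels have the same eigenvalue decay.

We show that random initialization already achieves the square root. Our contributions are:

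1. **The cardinal width.** For Gaussian random targets on any closed manifold of dimension $D\ge3$, the cardinal width of lazy training is $\Theta(\sqrt N)$. No training method improves on it by more than a factor $O(\sqrt{\log N})$.
2. **Optimal rates.** For Hölder smoothness $s<D/7$ ($s<3/10$ if $D=3$), the tangent space approximates every target at the rate $m^{-2s/D}$ in the width $m$. This result uses one random rotation, dilation and shift of the inputs.
3. **The smallest eigenvalue saturates too late.** It remains a vanishing fraction of its limit at widths polynomially larger than the cardinal width.
4. **Training-free width selection.** A label-free statistic based on the range of the NTK finds the cardinal width for a given target length scale, within a constant factor.

## 2 Relation to Prior Works

**Width of random-feature and tangent models.** Sampling arguments need a number of neurons at least of the order of the effective dimension (Bach, 2017; Rudi & Rosasco, 2017). In high input dimension $d$, two-layer tangent models gain a factor $d$ (Ghorbani et al., 2021; Montanari & Zhong, 2022), which is a constant in our setting. For deep networks, Zhou et al. (2026) obtain minimax rates at polynomially large width by comparison with the infinite-width kernel. Bietti & Bach (2021) show that depth leaves the eigenvalue decay of the ReLU kernel unchanged.

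**Width of networks with chosen weights.** Shen et al. (2020) and Lu et al. (2021) obtain the rate $m^{-2s/D}$, up to logarithms, by explicit constructions. Kohler & Langer (2021) derive the corresponding statistical rates for a global minimizer of the nonconvex loss. Achour et al. (2022) give nearly matching lower bounds.

**The smallest NTK eigenvalue.** Nguyen et al. (2021) bound $\mu_{\min}$ when one layer has width about $n$. Bombari et al. (2022) reach width about $\sqrt n$ for smooth activations and high-dimensional data. These results concern fitting the training set.

**Borrowed ideas.** Representing a function by a dual ridge profile and then sampling neurons is classical (Candès, 1999; Ji et al., 2020). Chen et al. (2020) use products of random features to express polynomials. Concentration of angles in deep ReLU networks appears in Buchanan et al. (2021). Our lower bound for arbitrary weights is a standard entropy argument.

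**Summary of differences from related works**

- To our knowledge, this is the first result in fixed dimension showing that a randomly initialized ReLU network of width $m$ resolves on the order of $m^2$ modes in the lazy regime.
- We do not approximate the infinite-width kernel. At these widths the eigenvalues of the NTK have not converged, although its range is already adequate.

## 3 Theoretical Analysis

### 3.1 Problem Setup

**Finite-width neural network.** Fix $L\ge2$ hidden layers of width $m$:
$$h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/m}\,\big(W_\ell h_{\ell-1}(x)\big)_+,\qquad f_{\boldsymbol\theta}(x)=w_{\rm out}^\top h_L(x).$$
All weights are initialized independently from $\mathcal N(0,1)$. The *tangent space* $\mathcal T_m$ is the span of the functions $\partial f_{\boldsymbol\theta}/\partial\theta_i$ at initialization. Its dimension is at most $Cm^2$.

We write $K_m$ for the NTK matrix on $n$ independent inputs and $K_\infty$ for its infinite-width limit. The class of all ReLU networks with $L$ hidden layers of width $m$, with arbitrary weights and biases, is $\mathcal F_{m,L}$.

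**Random targets.** Let $\mathcal M\subset S^{d-1}$ be a smooth compact manifold without boundary, of dimension $D\ge3$. Inputs follow its normalized volume $P$. The target $f_\nu$ is the centered Gaussian field with covariance $\exp(-\nu^2|x-y|^2/2)$, independent of the network. Its length scale is $1/\nu$, and we call $N=\nu^D$ its number of modes.

**Hölder targets.** Let $\mathcal H^s$ be the unit ball of the Hölder space of order $s$ on $[0,1]^D$, where $s=1$ means Lipschitz. Inputs $\xi$ are uniform on the cube, and the network receives $(\lambda O\xi+t,\,1)\in\mathbb R^{D+1}$. The scale $\lambda\in[1,2]$, the orthogonal matrix $O$ and the shift $t$ in the unit ball are drawn once, uniformly and independently, as part of the initialization.

All distances are in $L^2$ of the input distribution. Constants $c,C$ may depend on $\mathcal M,d,D,L,s$ and the noise level, but not on $m,n,\nu$.

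**Lazy training.** Labels are $f^*(x_i)$ plus Gaussian noise of variance $\sigma^2>0$. Lazy training means gradient flow on the squared loss for the linearized network (Jacot et al., 2018; Chizat et al., 2019). It converges to a least-squares fit in $\mathcal T_m$. If $|f^*|\le B$ and predictions are clipped to $[-B,B]$, Theorem 11.3 of Györfi et al. (2002) bounds the expected test error by
$$E_g^{(m)}\le 8\,\mathbb E\operatorname{dist}(f^*,\mathcal T_m)^2+C(\sigma^2+B^2)\frac{m^2\log n}{n}.\tag{1}$$
The difficulty is the first term.

### 3.2 Main Results

**Theorem 3.1** (Cardinal width for random targets). *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $\nu\ge2$:*

*(a) If $m\ge C_\varepsilon\sqrt N$, then $\mathbb E\operatorname{dist}(f_\nu,\mathcal T_m)^2\le\varepsilon$.*

*(b) If $m\le c_\varepsilon\sqrt N$, then $\mathbb E\operatorname{dist}(f_\nu,\mathcal T_m)^2\ge1-\varepsilon$.*

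*(c) If $m\le c_\varepsilon\sqrt{N/\log N}$, then $\mathbb E\operatorname{dist}(f_\nu,\mathcal F_{m,L})^2\ge1-\varepsilon$. The same bound holds for $\mathcal F_{m,1}$ if $m\le c_\varepsilon N/\log N$.*

The zero predictor has error $1$. So the error falls from nearly trivial to nearly zero within a constant-factor range of widths. Part (a) is the main claim. With (c), it shows that a lazily trained deep network needs about the square root of the number of neurons needed by the best shallow network.

For the next result, set
$$\gamma=1/5\ \text{ if }D=3,\qquad \gamma=2/7\ \text{ if }D\ge4.$$

**Theorem 3.2** (Optimal approximation rate at initialization). *If $0<s<\gamma D/2$, then*
$$\sup_{f\in\mathcal H^s}\mathbb E\operatorname{dist}(f,\mathcal T_m)^2\le Cm^{-4s/D}.$$

This includes all Lipschitz targets when $D\ge8$.

**Corollary 3.3** (Cardinal width at sample size $n$). *Let $0<s<\gamma D/2$.*

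*(a) At width $m=\lceil(n/\log n)^{D/(4s+2D)}\rceil$, lazy training has test error at most $C(\log n/n)^{2s/(2s+D)}$ for every target in $\mathcal H^s$.*

*(b) No estimator, of any width, has worst-case test error below $cn^{-2s/(2s+D)}$.*

*(c) Fix $\varepsilon>0$. If $m\le n^{D/(4s+2D)-\varepsilon}$, then the worst-case error of lazy training, and of every estimator with values in $\mathcal F_{m,L}$, exceeds the rate in (b) by a positive power of $n$.*

The cardinal width is thus $n^{D/(4s+2D)+o(1)}$, with or without feature learning. The exponent is below $1/2$. The smallest eigenvalue saturates much later.

**Theorem 3.4** (Late saturation of the smallest eigenvalue). *For either input model and $m\le n^{2/3}$,*
$$\mathbb E\,\mu_{\min}(K_m)\le Cn^{-2/D}\big[(m^3/n^2)^{1/D}+n^{-1/D}\big].$$
*On the other hand, $\mu_{\min}(K_\infty)\ge n^{-2/D}/\log n$ with probability tending to one. Hence $\mu_{\min}(K_m)/\mu_{\min}(K_\infty)\to0$ in probability whenever $m\le n^{2/3-\varepsilon}$ for a fixed $\varepsilon>0$.*

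### 3.3 Sketch of Proof

Let $Q$ be the orthogonal projection of $L^2(P)$ onto $\mathcal T_m^\perp$. Both approximation theorems follow from one estimate.

**Proposition 3.5.** *Let $\nu\ge1$ and $N=\nu^D\le m^2$. There is a deterministic Lipschitz function $g:[0,\pi]\to[0,\infty)$ with*
$$g(0)=1,\qquad g(\phi)+\nu^{-1}|g'(\phi)|\le C(1+\nu\phi)^{-2D-1},\tag{2}$$
*such that the integral operator $G$ with kernel $Ng(\angle(x,y))$ satisfies*
$$\mathbb E\|QG\|_{\rm HS}^2\le CN\,(N/m^2)^\gamma.$$

The operator $G$ smooths at scale $1/\nu$, and $\|G\|_{\rm HS}^2\asymp N$. The proposition says that almost all of it is captured by $\mathcal T_m$ once $m^2\gg N$.

**A product of two bumps.** Differentiating with respect to $W_L$ shows that $\mathcal T_m$ contains every product of a neuron in layer $L-1$ with the activation indicator of a neuron in layer $L$. Around each point $y$ we form a Monte Carlo bump of radius $1/R$ from the first family, and one of radius $1/\nu$ from the second. Their product lies in $\mathcal T_m$.

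**The choice of radius.** About $m/R$ activation boundaries cross a ball of radius $1/R$, and the ball carries $(\nu/R)^D$ modes. We therefore need $R^{D-1}\gg N/m$.

**Removing the noise.** The Monte Carlo noise can be far larger than the signal, but nearly all of it has low rank. On a cell of size $r$ only $O(mr)$ neurons switch. The dominant noise therefore lies in a space of dimension $O(mr^{1-D})$, rather than $O(mr^{-D})$. After we discard this space and the piecewise affine functions on a finer partition, the remaining noise is small if $R^{D-1}\ll m$. The two conditions on $R$ are compatible exactly when $N\ll m^2$.

Appendix A contains the full proofs.

## 4 Method for the Cardinal Width

Theorems 3.1 and 3.4 suggest examining the range of the NTK instead of its smallest eigenvalue.

**Algorithm 1** (Training-free cardinal width via the range of the NTK).

*Inputs:* unlabeled points $x_1,\dots,x_n$, a length scale $1/\nu$, and a tolerance $\delta\in(0,1)$.

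1. Form the matrix $\Sigma_{ij}=\exp(-\nu^2|x_i-x_j|^2/2)$.
2. For $m=1,2,4,\dots$, initialize a network and compute $\operatorname{res}(m)=n^{-1}\operatorname{tr}[(I-K_mK_m^+)\Sigma]$, where $K_m^+$ is the pseudoinverse.
3. Return the first $m$ with $\operatorname{res}(m)\le\delta$.

**Proposition 4.1.** *Let the inputs follow $P$, let $\nu\ge2$ and $n\ge N\log n$, and fix $\varepsilon>0$. With probability at least $1-\varepsilon-1/n$, the output lies in $[c\sqrt N,C\sqrt N]$, with constants depending also on $\delta$ and $\varepsilon$.*

**Note 1: Lazy training and feature learning.** By Theorem 3.1(c), the output is within $O(\sqrt{\log N})$ of the smallest width at which any training method can fit $f_\nu$. For these targets, a computation at initialization remains valid outside the lazy regime.

**Note 2: Intrinsic dimension.** The algorithm is given neither $D$ nor $\mathcal M$.

## 5 Conclusion and Limitations

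A randomly initialized deep ReLU network of width $m$ resolves on the order of $m^2$ modes. This determines its cardinal width and shows that lazy training uses width almost optimally. The smallest NTK eigenvalue approaches its limit only at a polynomially larger width.

We do not treat $D\le2$, and the constants depend on the depth and the ambient dimension. The optimal Hölder rate is proved only for $s<\gamma D/2$ and uses the random input transformation. The upper bounds concern the linearized network trained to convergence, and we do not bound the training time. For targets with special structure, feature learning may need much less width. We report no experiments.

## Appendix A: Formal Proofs

Write $\mathbb E_\ell$ for expectation conditional on $W_1,\dots,W_\ell$. Let $\phi_\ell$ be the angle between $h_\ell(x)$ and $h_\ell(y)$, so $\phi_\ell\le\pi/2$ for $\ell\ge1$. Put $\varrho=\min(|x-y|,|x+y|)$. The symbol $w$ denotes a standard Gaussian vector, and $\hat u=u/|u|$, with $\hat0=0$.

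### A.1 Details of Main Tools

**Tool 1: Angles.** Define the arc-cosine map (Cho & Saul, 2009) by
$$\cos\Theta(\phi)=\frac{\sin\phi+(\pi-\phi)\cos\phi}{\pi}.$$
Since $1-\cos\Theta(\phi)=\pi^{-1}\int_0^\phi(\pi-t)\sin t\,dt$, the map $\Theta$ is Lipschitz and $\Theta(\phi)\asymp\phi$. Put $\bar\phi_0=\phi_0$ and $\bar\phi_\ell=\Theta(\bar\phi_{\ell-1})$.

For fixed unit vectors $x\ne y$ and $0<t\le1/2$, with probability at least $1-Ce^{-cmt^2}$,
$$\big||h_\ell(x)|-1\big|,\quad\big||h_\ell(y)|-1\big|,\quad|\phi_\ell/\bar\phi_\ell-1|\ \le\ t\qquad(\ell\le L).\tag{3}$$

To prove this, pass two unit vectors at angle $\phi$ through one layer, obtaining $u,u'$. The quantities
$$|u|^2,\qquad|u'|^2,\qquad|u-u'|^2/\phi^2,\qquad(|u|^2-|u'|^2)/\phi$$
are averages of $m$ independent variables with bounded subexponential norms. Their means are $1$, $1$, $(2-2\cos\Theta(\phi))/\phi^2$ and $0$. Apply Bernstein's inequality and the identity
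$$|\hat u-\hat u'|^2=\frac{|u-u'|^2-(|u|-|u'|)^2}{|u||u'|}.$$
This proves (3) for one layer. Homogeneity and the two properties of $\Theta$ allow iteration.

Call the first $\ell$ layers *regular* if they satisfy (3) with $t=1/2$ and $\|W_k\|\le C\sqrt m$ for $k\le\ell$. This fails with probability at most $Ce^{-cm}$. On regular layers, $h_\ell$ is $C$-Lipschitz and $\sin\phi_\ell\ge c\varrho$.

**Convention.** Conditional and pointwise bounds below are stated on regular layers. Every kernel and rank that we estimate has moments bounded by powers of $m$. By Cauchy–Schwarz, irregular layers add at most $Ce^{-cm}$ to each expectation. We omit these terms, since our final bounds are at least inverse polynomial in $m$.

**Tool 2: Bumps.** Put $q=D+\frac12$ and $k_\lambda(\phi)=(1+\lambda^2\tan^2\phi)^{-q}$ for $\lambda\ge1$. Both $k=k_\lambda$ and $k=|\cos|\,k_\lambda$ satisfy
$$|k(\phi)|\le C(1+\lambda\sin\phi)^{-2q},\qquad|k'(\phi)|\le C\lambda(1+\lambda\sin\phi)^{-2q-1}.\tag{4}$$
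This follows by writing $k_\lambda=|\cos\phi|^{2q}(1+(\lambda^2-1)\sin^2\phi)^{-q}$.

There are functions $\alpha_\lambda,\beta_\lambda$ such that, for unit vectors $u,e$ at angle $\phi$,
$$\mathbb E\big[(w\cdot u)_+\,\alpha_\lambda(w\cdot e)\big]=|\cos\phi|\,k_\lambda(\phi),\qquad\mathbb E\big[\mathbf 1_{w\cdot u>0}\,\beta_\lambda(w\cdot e)\big]=k_\lambda(\phi),\tag{5}$$
where the second identity requires $\phi\le\pi/2$. For $\tau\sim\mathcal N(0,1)$ they satisfy
$$\mathbb E\big[\alpha_\lambda(\tau)^2(1+|\tau|)^3\big]\le C\lambda^3,\qquad\mathbb E\big[\beta_\lambda(\tau)^2(1+|\tau|)^3\big]\le C\lambda.\tag{6}$$

Indeed, Gaussian integration gives, for $\mu>0$,
$$\int\mathbb E[(w\cdot u)_+\mid w\cdot e=\tau]\ \lambda^2\mu^{-1/2}e^{-\lambda^2\tau^2/2\mu}\,d\tau=|\cos\phi|\,(\mu+\lambda^2\tan^2\phi)^{1/2},$$
$$\int\mathbb P[w\cdot u>0\mid w\cdot e=\tau]\ \lambda^2\mu^{-3/2}\tau e^{-\lambda^2\tau^2/2\mu}\,d\tau=(\mu+\lambda^2\tan^2\phi)^{-1/2}.$$
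Differentiate these $D+1$ and $D$ times, respectively, at $\mu=1$. Divide the resulting weights by the standard Gaussian density and normalize. We obtain (5) with
$$\alpha_\lambda(\tau)=\lambda^2p_1(\lambda\tau)e^{-(\lambda^2-1)\tau^2/2},\qquad\beta_\lambda(\tau)=\lambda\,p_2(\lambda\tau)e^{-(\lambda^2-1)\tau^2/2}$$
for fixed polynomials $p_1,p_2$. Rescaling $\tau$ gives (6).

**Tool 3: Sign changes.** Let $e,v$ be unit vectors, $|u|\ge1/2$, $|u-u'|\le Cr$ and $\phi=\angle(u,e)$. Let $F$ be the event that $\mathbf 1_{w\cdot u>0}\ne\mathbf 1_{w\cdot u'>0}$. Then
$$\mathbb E\big[(1+(w\cdot v)^2)\mathbf 1_F\mid w\cdot e=\tau\big]\le C(1+|\tau|)^3\frac{r}{r+\sin\phi}.\tag{7}$$

To see this, let $\zeta$ be the projection of $w$ onto $e^\perp\cap\operatorname{span}(e,u,u',v)$, a space of dimension at most three. On $F$ we have
$$|w\cdot u|\le|w\cdot(u-u')|\le Cr(|\tau|+|\zeta|).$$
On the shell $j\le|\zeta|<j+1$, this confines $\zeta$ to a slab of thickness $Cr(|\tau|+j+1)/\sin\phi$. The density of $\zeta$ there is at most $e^{-j^2/2}$. Summing over $j$ gives the bound $C(1+|\tau|)^3r/\sin\phi$. Together with the trivial bound $2+\tau^2$, this proves (7). Taking $e\perp u$ and averaging over $\tau$ gives the unconditional bound $Cr$.

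**Tool 4: Frozen networks.** For $r\le1$, fix a maximal $r$-separated subset of $\mathcal M$, and let $\pi x$ be its point nearest to $x$. This partitions $\mathcal M$ into at most $Cr^{-D}$ cells. Let $h_\ell^\pi(x)$ be the output of layer $\ell$ on input $x$ when every activation indicator is frozen at its value at $\pi x$. It is linear in $x$ on each cell.

With $u=h_\ell(x)$, $u'=h_\ell(\pi x)$ and $u^\pi=h^\pi_\ell(x)$,
$$\big|(w\cdot u)_+-\mathbf 1_{w\cdot u'>0}\,w\cdot u^\pi\big|\le\mathbf 1_F|w\cdot(u-u')|+|w\cdot(u-u^\pi)|.$$
By (7), the second moment of the left side, given $w\cdot e=\tau$, is at most
$$C(1+|\tau|)^3\Big(\frac{r^3}{r+\sin\phi}+|u-u^\pi|^2\Big).\tag{8}$$
Taking $e\perp u$ and inducting on $\ell$ yields
$$\mathbb E|h_\ell(x)-h_\ell^\pi(x)|^2\le Cr^3.\tag{9}$$

Say that a neuron *cuts* a cell if its activation indicator is not constant there. Then
$$\mathbb E\,\#\{\text{neurons that cut a given cell}\}\le Cmr.\tag{10}$$
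We may assume that $r$ is small. Let $h$ be the layer feeding the neuron and $x_0$ the center of the cell. Write its weights as $\tau\hat h(x_0)+w^\perp$. A cut forces $|\tau|\le CZ$, where
$$Z=\sup_{x\in\text{cell}}\big|w^\perp\cdot(h(x)-h(x_0))\big|.$$
Given $h$, the variable $Z$ is independent of $\tau$. Since $h$ is Lipschitz, the Sudakov–Fernique inequality gives $\mathbb E Z\le Cr$. So each neuron cuts the cell with probability at most $Cr$.

### A.2 Proof of Proposition 3.5

**Choice of scales.** Put $\eta=(N/m^2)^\gamma\le1$ and
$$r_1=\min\Big\{1,\Big(\frac m{\eta N}\Big)^{\frac1{D-1}}\Big\},\quad r_2=\min\big\{1,(\eta N)^{-\frac1D}\big\},\quad R=\max\Big\{1,\Big(\frac{N}{m\,\eta^{1+1/D}}\Big)^{\frac1{D-1}}\Big\}.$$
We claim that $1/\nu\le r_2\le1/R\le r_1$ and that
$$\frac{N\nu r_2}{mR^{D-1}},\qquad\frac{N\nu r_2(Rr_1)^3}{m^2},\qquad\frac{R^3r_1^2}{m},\qquad\frac1m\qquad\text{are all at most }\eta.\tag{11}$$

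Let $\kappa=(2+1/D)/(D-1)$. The definitions give $\nu r_2\le\eta^{-1/D}$ and $Rr_1\le\eta^{-\kappa}$. They also give $1/\nu\le r_2$ and $1/R\le r_1$. Our choice of $\gamma$ ensures
$$1/\gamma\ge\max\{1+1/D+3\kappa,\ \ 3+2/D,\ \ 2+1/D+\kappa\}.$$
The first, second and fourth bounds in (11) follow. If $R=1$, the remaining claims are immediate. If $R>1$, then
$$(Rr_2)^D\le\frac{R^{2(D-1)}}{\eta N}=\eta^{1/\gamma-3-2/D}\le1,\qquad\frac{R^3r_1^2}m\le Rr_1\frac{R^{D-1}}m\le\eta^{1/\gamma-1-1/D-\kappa}\le\eta.$$

**A kernel with columns in the tangent space.** Let $v_i$ and $w_j$ be the rows of $W_{L-1}$ and $W_L$. Define
$$A(x,y)=\frac1m\sum_i\big(v_i\cdot h_{L-2}(x)\big)_+\,\alpha_R\big(v_i\cdot\hat h_{L-2}(y)\big),$$
$$B(x,y)=\frac1m\sum_j\mathbf 1_{w_j\cdot h_{L-1}(x)>0}\ \beta_\nu\big(w_j\cdot\hat h_{L-1}(y)\big).$$
The derivative of the network with respect to $(W_L)_{ji}$ is almost surely a nonzero multiple of $\mathbf 1_{w_j\cdot h_{L-1}(x)>0}\,(v_i\cdot h_{L-2}(x))_+$. Hence
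$$A(\cdot,y)B(\cdot,y)\in\mathcal T_m\quad\text{for every }y.\tag{12}$$

By (5), the conditional means are
$$\bar A:=\mathbb E_{L-2}A=|h_{L-2}(x)|\,|\cos\phi_{L-2}|\,k_R(\phi_{L-2}),\qquad\bar B:=\mathbb E_{L-1}B=k_\nu(\phi_{L-1}).$$
Define
$$g(\phi_0)=|\cos\bar\phi_{L-2}|\,k_R(\bar\phi_{L-2})\,k_\nu(\bar\phi_{L-1}).$$
It satisfies (2), by (4) and $R\le\nu$.

Put $\omega_\lambda=(1+\lambda\varrho)^{-2q}$. Since $P\{x:\varrho\le t\}\le Ct^D$ and $D\ge3$, integration in $x$ gives
$$\int\omega_\lambda^2\le C\lambda^{-D},\qquad\int\omega_\lambda^2\,\varrho^{-1}\le C\lambda^{1-D},\qquad\int\varrho^{-2}\le C.\tag{13}$$
On the event (3), the derivative bound in (4) gives $|\bar A\bar B-g|\le Ct\,\omega_\nu$. Integrating the tail in $t$,
$$N\,\mathbb E\iint(\bar A\bar B-g)^2\le C/m.\tag{14}$$

**Decomposition of the noise.** For $i=1,2$, let $\pi_i$ be the map of Tool 4 at scale $r_i$. Define $A_i$ by replacing each neuron $(v\cdot h_{L-2}(x))_+$ in $A$ by its $\pi_i$-frozen version and then subtracting the conditional mean $\mathbb E_{L-2}$. Define $B_i(x,y)=(B-\bar B)(\pi_ix,y)$. If $r_i=1$, set $A_i=B_i=0$ instead.

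On each cell of $\pi_i$, the kernel $A_i$ is linear in $x$ and $B_i$ is constant in $x$. Put
$$a_i=A-\bar A-A_i,\qquad b_i=B-\bar B-B_i,\qquad\bar A^\circ(x,y)=\bar A(\pi_2x,y).$$
Expanding the identity $(A-A_1)(B-B_1)=(\bar A+a_1)(\bar B+b_1)$ gives
$$AB=\bar A\bar B+U+V,\tag{15}$$
where
$$U=AB_1+A_1B-A_1B_1+(\bar A^\circ+A_2-A_1)(B_2-B_1),$$
$$V=a_1\bar B+(\bar A+a_1)\,b_2+(\bar A-\bar A^\circ+a_2)(b_1-b_2).$$

**The kernel $U$ has low rank.** We bound the dimension of the span of the functions $U(\cdot,y)$.

The first three terms vanish unless $r_1<1$. In that case consider a cell of $\pi_1$ that is cut by $J$ neurons. By induction on the layer, every neuron on this cell is a linear combination of the $d$ input coordinates and the outputs of those $J$ neurons. So $AB_1$ contributes at most $d+J$ dimensions on the cell. The terms $A_1B$ and $A_1B_1$ contribute at most $d(1+J)$. By (10), the expected total over all cells is at most $C(r_1^{-D}+mr_1^{1-D})$.

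The last term vanishes unless $r_2<1$. It is affine on each cell of the common refinement of the two partitions. Each cell of $\pi_2$ meets boundedly many cells of $\pi_1$, so this term contributes at most $Cr_2^{-D}$ dimensions. By the choice of scales,
$$\mathbb E\operatorname{rank}U\le C\eta N.\tag{16}$$

**The kernel $V$ is small.** Given the earlier layers, each of $a_i,b_i$ is a centered average of $m$ independent terms. Equations (6)–(9) give
$$\mathbb E\,a_i^2\le\frac{CR^3r_i^3}{m(r_i+\varrho)},\qquad\mathbb E_{L-1}b_i^2\le\frac{C\nu r_i}{m(r_i+\varrho)}.$$
When $r_i=1$, these follow directly from (6). By (4) and $Rr_2\le1$,
$$|\bar A|\le C\omega_R,\qquad|\bar A-\bar A^\circ|\le CRr_2\,\omega_R,\qquad|\bar B|\le C\omega_\nu.$$
In $V$, only $b_1$ and $b_2$ depend on $W_L$. Taking $\mathbb E_{L-1}$ first and then using (13), we obtain
$$N\,\mathbb E\iint(a_1\bar B)^2\le C\frac{R^3r_1^2}m,$$
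$$N\,\mathbb E\iint(\bar A+a_1)^2b_2^2\le CN\nu r_2\Big(\frac1{mR^{D-1}}+\frac{(Rr_1)^3}{m^2}\Big),$$
$$N\,\mathbb E\iint(\bar A-\bar A^\circ+a_2)^2(b_1-b_2)^2\le CN\nu\Big(\frac{(Rr_2)^2}{mR^D}+\frac{(Rr_2)^3r_1}{m^2}\Big).$$
The third bound is at most the second, because $r_2\le1/R\le r_1$. Together with (11) and (14), this shows that $V'=V+\bar A\bar B-g$ satisfies
$$\mathbb E\|NV'\|_{\rm HS}^2\le C\eta N.\tag{17}$$

**Synthesis.** Identify kernels with their integral operators. Equations (12) and (15) give $Q(G+NU+NV')=0$. Let $\Pi$ be the projection onto the null space of $U$. Then $QG\Pi=-NQV'\Pi$. Schur's test gives $\|G\|\le C$, so
$$\|QG\|_{\rm HS}^2=\|QG\Pi\|_{\rm HS}^2+\|QG(I-\Pi)\|_{\rm HS}^2\le\|NV'\|_{\rm HS}^2+C\operatorname{rank}U.$$
Now apply (16) and (17). ∎

### A.3 Proof of Theorem 3.1

Write $f=f_\nu$. Its covariance operator has trace $1$ and, by Schur's test, norm at most $C/N$. Also $\mathbb E(f(x)-f(y))^2\le\nu^2|x-y|^2$.

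**(a)** Fix $T\ge1$, and for $m^2\ge T^DN$ take $G$ from Proposition 3.5 at frequency $T\nu$. Uniformly in $x\in\mathcal M$,
$$P\{y:\angle(x,y)\le t\}=c_{\mathcal M}t^D+O(t^{D+1}).$$
Integration by parts and (2) therefore give $G1=g_0+O(1/(T\nu))$ for a number $g_0\ge c$. By Minkowski's inequality and the increment bound,
$$\mathbb E\|Gf-g_0f\|^2\le CT^{-2}.$$
Since $f$ is independent of $Q$,
$$\mathbb E\|Qf\|^2\le CT^{-2}+\frac CN\,\mathbb E\|QG\|_{\rm HS}^2\le CT^{-2}+CT^D\Big(\frac{T^DN}{m^2}\Big)^\gamma.$$
Choose $T$ large, and then $C_\varepsilon$ large.

**(b)** The projection of $f$ onto $\mathcal T_m$ has expected squared norm at most $(C/N)\dim\mathcal T_m\le Cm^2/N$.

**(c)** ReLU networks of fixed depth with $p$ parameters have pseudo-dimension $v=O(p\log p)$ (Bartlett et al., 2019). Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$. By Haussler (1995), the clipped class has a $t$-net in $L^2(P)$ of cardinality at most $\exp(C_{B,t}\,v)$.

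For each net element $u$, the variable $\langle f,u\rangle$ is Gaussian with variance at most $CB^2/N$. Hence
$$S:=\mathbb E\sup_{u\in\mathcal F_{m,L}}\langle f,[u]_B\rangle\le t+C_{B,t}\sqrt{v/N}.$$
Clipping is a contraction, so $\|f-u\|\ge\|f-[u]_B\|-\|f-[f]_B\|$. It follows that
$$\big(\mathbb E\operatorname{dist}(f,\mathcal F_{m,L})^2\big)^{1/2}\ge(1-2S)_+^{1/2}-\big(\mathbb E\|f-[f]_B\|^2\big)^{1/2}.$$
Each $f(x)$ is standard Gaussian, so the last term tends to zero as $B\to\infty$, uniformly in $\nu$. Choose $B$ large, $t$ small, and then $v/N$ small. Finally, $p=O(m^2)$ in general and $p=O(m)$ for one hidden layer. ∎

### A.4 Proof of Theorem 3.2 and Corollary 3.3

**Spherical harmonics.** Apply Proposition 3.5 on $\mathcal M=S^D$. By the Funk–Hecke formula, $G$ acts on harmonics of degree $k$ with eigenvalue $N\int g(\phi)Z_k(\cos\phi)\,dP$. Here $Z_k$ is the Gegenbauer polynomial with $Z_k(1)=\max_{[-1,1]}|Z_k|=1$.

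Bernstein's inequality for trigonometric polynomials gives $1-Z_k(\cos\phi)\le k^2\phi^2/2$. By (2), the eigenvalue is at least $c-Ck^2/\nu^2$.

Let $\Pi_K$ project onto degrees at most $K$. Taking $\nu$ to be a large constant times $K$ gives $G^2\succeq c\,\Pi_K$, and therefore
$$\mathbb E\operatorname{tr}(Q\Pi_K)\le CK^D\min\{1,(K^D/m^2)^\gamma\}\qquad(K\ge1).\tag{18}$$
If $\nu^D>m^2$, this follows instead from $\operatorname{tr}\Pi_K\le CK^D$.

**The effect of the input transformation.** Extend $f\in\mathcal H^s$ to a function on $\mathbb R^D$ with bounded Hölder norm and support in a fixed ball. Its Fourier transform $\hat f$ is bounded and satisfies $\int_{K\le|\omega|\le2K}|\hat f|^2\le CK^{-2s}$ for $K\ge1$. Averaging over the scale and the rotation gives
$$\mathbb E|\hat f(\lambda O^\top\omega)|^2\le C(1+|\omega|)^{-D-2s}.\tag{19}$$

Let $\chi$ be a fixed smooth cutoff equal to one at all possible values of $\lambda O\xi+t$. Define a random function $F$ on $S^D$, zero on the lower hemisphere, by
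$$F\Big(\frac{(z,1)}{|(z,1)|}\Big)=\frac{\chi(z)}{|(z,1)|}\,f\Big(\frac{O^\top(z-t)}\lambda\Big).$$
Tangent functions are positively homogeneous of degree one. So the distance from $f$ to the tangent space on the cube is at most $C\|QF\|$.

For a smooth function $\psi$ on the sphere,
$$\langle F,\psi\rangle=\int f\big(O^\top(z-t)/\lambda\big)\,\tilde\psi(z)\,dz,$$
where $\tilde\psi$ is $\psi$ in this chart multiplied by a fixed smooth compactly supported weight. The map $\psi\mapsto\tilde\psi$ is bounded between Sobolev spaces of every order.

Bound the average over $t$ by a constant times the integral over $\mathbb R^D$. Plancherel's theorem and (19) then give
$$\mathbb E\langle F,\psi\rangle^2\le C\|\psi\|^2_{H^{-s-D/2}(S^D)}.$$
The covariance operator of $F$ is thus at most $C\sum_KK^{-D-2s}\Pi_K$, where $K$ runs over $1,2,4,\dots$. Since $F$ is independent of $Q$, (18) yields
$$\mathbb E\|QF\|^2\le C\sum_KK^{-2s}\min\{1,(K^D/m^2)^\gamma\}\le Cm^{-4s/D}.$$
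The last step uses $2s<\gamma D$. This proves Theorem 3.2.

**The corollary.** Part (a) follows from Theorem 3.2 and (1) with $B=1$. Part (b) is the minimax lower bound of Stone (1982).

For (c), we use Corollary 1 of Achour et al. (2022) with their packing bound for Hölder balls. For any ReLU architecture of fixed depth with $p$ weights, $p$ large, some $f\in\mathcal H^s$ has $L^2$ distance at least $c(p\log^3p)^{-s/D}$ from all its networks. Take $p=O(m^2)$.

This also covers lazy training. A tangent function is an $L^2$ limit of difference quotients of two networks. Its clipped version is therefore a limit of networks of width $2m$ with one additional layer. ∎

### A.5 Proof of Theorem 3.4

For cube inputs, normalizing to the sphere rescales the rows of the Jacobian by factors in $[c,C]$. The argument below uses only that the support is covered by $Cr^{-D}$ balls of radius $r$ and that every such ball has mass at most $Cr^D$. It therefore applies to both input models.

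**Finite width.** If there are fewer than $n$ parameters, then $\mu_{\min}(K_m)=0$. So assume $c\sqrt n\le m\le n^{2/3}$, with $n$ large.

Let $S_k(x)$ be the diagonal matrix of activation indicators in layer $k$. The gradient with respect to $W_\ell$ is $\delta(x)h_{\ell-1}(x)^\top$, where
$$\delta=J_L^\top w_{\rm out},\qquad J_\ell=\sqrt{2/m}\,S_\ell,\qquad J_k=\sqrt{2/m}\,S_kW_kJ_{k-1}\quad(k>\ell).$$
On regular layers, $\|J_k\|_F\le C$. For $|x-x'|\le r$, apply the unconditional form of (7) to each row of $W_k$ and each column of $J_{k-1}(x')$. This gives
$$\mathbb E_{k-1}\|J_k(x)-J_k(x')\|_F^2\le C\|J_{k-1}(x)-J_{k-1}(x')\|_F^2+Cr,$$
with the first term on the right absent when $k=\ell$. Hence $\mathbb E_{\ell-1}|\delta(x)-\delta(x')|^2\le Cr$. Also $\mathbb E_{\ell-1}|\delta(x')|^2\le C$.

Take partitions at scales $r_1=C_0(m/n)^{1/D}$ and $r_2=C_0n^{-1/D}$. Write $h=h_{\ell-1}(x)$, let $h^{(1)},h^{(2)}$ be its frozen versions, and put $\delta^\circ=\delta(\pi_2x)$. Then
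$$\delta h^\top=\Big[\delta\,h^{(1)\top}+\delta^\circ(h^{(2)}-h^{(1)})^\top\Big]+\Big[\delta^\circ(h-h^{(2)})^\top+(\delta-\delta^\circ)(h-h^{(1)})^\top\Big].$$
The entries of the first bracket span a function space of dimension at most $C(mr_1^{-D}+r_2^{-D})$. By (9), the second bracket has expected squared norm at most $C(r_2^3+r_1^3r_2)$. The output layer adds $m$ dimensions.

For large $C_0$, the Jacobian on the sample is therefore $\Phi_0+\Phi_1$ with $\operatorname{rank}\Phi_0\le n/2$ and $\mathbb E\|\Phi_1\|_F^2\le Cn(r_2^3+r_1^3r_2)$. Taking the trace of $K_m$ on the left null space of $\Phi_0$ gives
$$\mu_{\min}(K_m)\le\frac2n\|\Phi_1\|_F^2.$$
Substituting $r_1$ and $r_2$ proves the first claim.

**Infinite width.** We use the entrywise-power argument of Nguyen et al. (2021). The limiting kernel is
$$K_\infty(x,y)=\sum_{\ell=0}^{L}\cos\bar\phi_\ell\prod_{k=\ell}^{L-1}\Big(\frac12+\frac1\pi\arcsin\cos\bar\phi_k\Big).$$
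Each factor is a power series in $t=x\cdot y$ with nonnegative coefficients. The term $\ell=0$ dominates $c\,t\arcsin t$ coefficientwise. So the coefficient of $t^{2j}$ is at least $cj^{-3/2}$.

Let $\Delta=\min_{i\ne i'}\varrho(x_i,x_{i'})$. For $j\ge\Delta^{-2}\log(2n)$, Gershgorin's theorem shows that the matrix with entries $(x_i\cdot x_{i'})^{2j}$ is at least $I/2$. Summing over these $j$ gives
$$\mu_{\min}(K_\infty)\ge c\Delta/\sqrt{\log n}.$$
Finally, $\mathbb P(\Delta\le r)\le Cn^2r^D$. Taking $r=n^{-2/D}(\log n)^{-1/4}$ proves the second claim. The statement about the ratio follows from Markov's inequality. ∎

### A.6 Proof of Proposition 4.1

The range of $K_m$ consists of the restrictions of tangent functions to the sample. Thus $\operatorname{res}(m)$ is the empirical least-squares error for $f_\nu$, averaged over $f_\nu$. Comparing with the best approximation in $L^2(P)$ gives
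$$\mathbb E\operatorname{res}(m)\le\mathbb E\operatorname{dist}(f_\nu,\mathcal T_m)^2.$$
Apply Theorem 3.1(a) with accuracy $\delta\varepsilon$, followed by Markov's inequality. With probability at least $1-\varepsilon$, the algorithm stops by width $C\sqrt N$.

By Bernstein's inequality, with probability at least $1-1/n$ every row sum of $\Sigma$ is at most $C(n/N+\log n)\le Cn/N$. On this event $\|\Sigma\|\le Cn/N$, so for all $m$,
$$\operatorname{res}(m)\ge1-\frac{\|\Sigma\|\operatorname{rank}K_m}{n}\ge1-\frac{Cm^2}N.$$
The algorithm therefore cannot stop below width $c\sqrt N$. ∎
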